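# WHICH PRIVACY DEFINITIONS CAN BE A REMAINING BUDGET?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A spend and a cap leave a remaining budget: the set of requests whose composition with the spend is Blackwell-dominated by the cap. We determine which sets arise in this way. Every such set is closed, convex, and stable under post-processing. For a set containing no total-variation ball, these conditions are also sufficient. In particular, Rényi DP and zero-concentrated DP (zCDP) are exactly remaining budgets. A proper set that does contain a total-variation ball is rigid. It arises precisely when its extreme normals are scaled translates of one integrable measure, and it then determines the spend's finite privacy-loss law up to translation. Hellinger balls and approximate zCDP fail this test. In the first regime one spend can serve many definitions, and we give a necessary and sufficient tail condition for this. As a consequence, comparison through one fixed reference represents every remaining budget under a cap of finite relative entropy by a single experiment. At accuracy $\eta$, the smallest spend serving all definitions inside a pure-DP bound has $\exp(\Theta(\eta^{-1/2}))$ outputs.

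## 1 INTRODUCTION

Exact privacy accounting describes a release by a binary experiment, a pair of output laws under neighboring datasets (Dong et al., 2022). Write $R\preceq_{\mathrm B}E$ when $R$ is a post-processing of $E$, and $\otimes$ for independent composition. A curator who has spent $C$ under a cap $B\succeq_{\mathrm B}C$ can still admit the requests in

$$\mathcal R_C(B)=\{R: C\otimes R\preceq_{\mathrm B}B\}.$$

We call this set a *remainder*, and say that $C$ *leaves* it.

Anonymous (2026) asks when a remainder has a greatest element, called a universal residual. That paper shows that one exists at every cap only for spends with at most one finite privacy-loss value. Other spends can therefore leave an admission rule that is no longer a bound on one trade-off curve. We ask the inverse question. Which admission rules can be left, and what does the rule determine about the spend?

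The answer depends on whether the rule admits all $(0,\delta)$-DP requests for some $\delta>0$ (Theorem 1). If it does not, there is no restriction beyond closedness, convexity, and post-processing. If it does, and it rejects at least one request, then the spend can be recovered from the boundary of the set. The only ambiguity is a factor with one finite privacy-loss value.

The first case has a uniform version. We characterize how private a spend can be while leaving every definition below a given bound (Theorem 2). This recovers a single-experiment budget for pairs that have no universal residual. There is one experiment $U$ such that, whenever $B$ has finite relative entropy, some $R^\star$ satisfies

$$C\otimes R\preceq_{\mathrm B}B\quad\Longleftrightarrow\quad U\otimes R\preceq_{\mathrm B}R^\star\qquad\text{for every }R.\tag{1}$$

No fixed reference does this under an $(\varepsilon,\delta)$ cap with $0<\delta<1$. We then classify the remainders of finite pairs, determine the size of an approximately universal spend, and apply the classification to Rényi-based definitions.

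## 2 RELATED WORK

Privacy filters enforce a budget against adaptively chosen queries (Rogers et al., 2016). Regehr et al. (2026) develop safe residue updates, and they and Tran et al. (2026) study when exact accounting gives a valid filter. The closest work is Anonymous (2026), whose one-step model and profile perturbations we use. Its classification concerns remainders with a greatest element. To our knowledge, the class of all remainders has not been described.

Post-processing and convexity are the privacy axioms of Kifer & Lin (2010). Balle et al. (2020) show that binary tests on a mechanism's output do not characterize Rényi DP, and Zhu et al. (2022) illustrate the resulting loss. Optimal conversions to trade-off curves are now known (Riess et al., 2026; Chen et al., 2026). Those results are inclusions. We obtain equality by giving the test one fixed independent observation. Mu et al. (2021) relate Rényi dominance to the existence of an auxiliary experiment that makes two products comparable, and Duan et al. (2004) ask when a given catalyst enlarges a majorization set. Our spend is chosen before the request and must reproduce a prescribed set exactly.

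Placing a dense list of patterns far apart is the method of Birkhoff (1929) for universal functions. Our tail condition is analogous to criteria for supercyclic weighted shifts (Salas, 1999). The finite upper bound uses the entropy estimate of Bronshtein (1976).

## 3 REMAINDERS AND PRIVACY DEFINITIONS

Let $\mathcal E$ be the set of binary experiments $R=(P,Q)$ up to Blackwell equivalence. It has a least element $\mathrm I$ and a greatest element $\top$. The *profile* of $R$ is $h_R(x)=\int(dP-x\,dQ)_+$ for $x>0$. We use two known facts (Blackwell, 1953; Zhu et al., 2022). First, $R\preceq_{\mathrm B}S$ if and only if $h_R\le h_S$. Second, the profiles are exactly the convex functions satisfying $(1-x)_+\le h(x)\le1$.

A pointwise supremum of profiles is therefore a profile, and we write $\bigvee$ for the corresponding experiment. A convex combination of profiles describes a *mixture*, which selects an experiment by a public coin. Profiles are 1-Lipschitz, so $\mathcal E$ is compact and metrizable under pointwise convergence.

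A *privacy definition* is a nonempty closed convex set $\mathcal F\subseteq\mathcal E$ that contains every post-processing of its members. It is *tolerant* if it contains $\{R:\mathrm{TV}(R)\le\delta\}$ for some $\delta>0$, where $\mathrm{TV}(R)=h_R(1)$. Otherwise it is *strict*.

### 3.1 Profiles and windows

On the log-threshold axis, put

$$u_R(y)=h_R(e^y)-(1-e^y)_+,\qquad m(y)=\min(1,e^y),\qquad v_R=u_R/m.$$

For $\varepsilon\ge0$, the values $v_R(\pm\varepsilon)$ are the optimal $\delta$ parameters in the two directions. The function $v_R$ is continuous, nondecreasing up to $v_R(0)=\mathrm{TV}(R)$, and nonincreasing afterward. Its limits at $\pm\infty$ are the two singular, or *revealing*, masses. Reversing the hypotheses reflects $v_R$, and $R$ is *symmetric* when $v_R$ is even. The erasure experiment $X_\delta=\delta\top+(1-\delta)\mathrm I$ has $v\equiv\delta$. We write $G_a=(N(a,1),N(0,1))$ for the Gaussian experiment.

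Let $\mu_C$ be the $P$-law of the privacy loss $L_C=\log(dP/dQ)$, restricted to $\mathbb R$. A measure $\mu$ arises in this way exactly when $\int d\mu\le1$ and $\int e^{-s}\mu(ds)\le1$, the missing masses being revealing. The *window* $\lambda_{C,t}$ is the image of $\mu_C$ under $s\mapsto t-s$. Write $\lambda(f)=\int f\,d\lambda$. Conditioning on the spend's privacy loss gives

$$h_{C\otimes R}(e^t)=h_C(e^t)+\lambda_{C,t}(u_R).\tag{2}$$

The right side is continuous, affine, and monotone in $R$. Every remainder is thus a privacy definition.

Put $\sigma_{\mathcal F}(\lambda)=\sup_{S\in\mathcal F}\lambda(u_S)$. The least cap admitting all of $\mathcal F$ is $\bigvee_{S\in\mathcal F}C\otimes S$, whose profile at $e^t$ is $h_C(e^t)+\sigma_{\mathcal F}(\lambda_{C,t})$. If any cap leaves exactly $\mathcal F$, this one does. Hence

$$C\text{ leaves }\mathcal F\quad\Longleftrightarrow\quad\text{each }R\notin\mathcal F\text{ has }\lambda_{C,t}(u_R)>\sigma_{\mathcal F}(\lambda_{C,t})\text{ for some }t.\tag{3}$$

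## 4 CLASSIFICATION OF REMAINDERS

Call an experiment *spread* if its profile is strongly convex on every compact subinterval of $(0,\infty)$. Every $G_a$ with $a>0$ is spread. Let $R_0\in\mathcal F$ be spread, with no revealing mass. The *normals* to $\mathcal F$ at $R_0$ are the measures on $\mathbb R$ in

$$N(R_0)=\{\lambda\ge0:\lambda(u_{R_0})=\sigma_{\mathcal F}(\lambda)=1\}.$$

An *extreme normal* is an extreme point of one of these convex sets. This notion depends only on $\mathcal F$.

**Theorem 1 (Classification).** *Let $\mathcal F\ne\mathcal E$ be a privacy definition.*

*(a) If $\mathcal F$ is strict, it is a remainder. The spend can be symmetric, have no revealing mass, and have arbitrarily small total variation.*

*(b) If $\mathcal F$ is tolerant, it has an extreme normal, and $C$ leaves $\mathcal F$ if and only if every extreme normal is a positive multiple of a window of $C$. Thus $\mathcal F$ is a remainder if and only if its extreme normals are scaled translates of one measure $\lambda$ with $\int(1+e^y)\lambda(dy)<\infty$. In that case $\mathcal F$ determines $\mu_C$ up to scaling and translation.*

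The excluded set $\mathcal E$ is left by every spend under the cap $\top$. In (a), the least cap is symmetric whenever $\mathcal F$ is invariant under reversal. In (b), scaling and translating $\mu_C$ is precisely the effect of composing with a factor that has one finite privacy-loss value. The factors isolated by Anonymous (2026) are therefore the entire ambiguity, even when the cap is unknown.

The two cases differ in what a distant window can detect. Every definition is an intersection of countably many constraints $\nu(u_R)\le\sigma_{\mathcal F}(\nu)$ with $\nu$ finitely supported. We place reflected copies of these measures far apart in the tail of $\mu_C$. When $\mathcal F$ is strict, its profiles decay uniformly on one side. A window centered on one copy then receives a negligible contribution from the rest of the spend.

A tolerant definition contains $X_\delta$, which detects the bulk of the spend at every threshold. The windows, once divided by $\sigma_{\mathcal F}$, then tend to zero as $|t|\to\infty$. No new constraints appear in the limit, so each extreme normal must be a complete reflected copy of $\mu_C$. Appendices A.2 and A.3 give the proofs.

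## 5 ONE SPEND FOR MANY DEFINITIONS

Call a spend *universal for $E$* if it leaves every privacy definition whose members are dominated by $E$. Only the cap may vary with the definition. The next theorem determines how private such a spend can be.

**Theorem 2 (Universal spends).** *Let $D$ and $E$ be experiments with $v_E>0$ everywhere. Some $U\preceq_{\mathrm B}D$ is universal for $E$ if and only if, for one fixed choice of sign,*

$$\limsup_{t\to\infty}\frac{v_D(\pm(t+r))}{v_E(\pm t)}=\infty\qquad\text{for every }r>0.\tag{4}$$

*In particular, for $a,b>0$, some $U\preceq_{\mathrm B}G_a$ is universal for $G_b$ if and only if $a>b$.*

Condition (4) supplies the room needed for the construction. For necessity, we use a definition with one constraint coupling the thresholds $e^{-k}$ and $e^k$. Some window must then carry substantial weight near both $-k$ and $k$, which forces a heavy tail on the spend.

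Let $D_\alpha(R)$ denote the Rényi divergence of $P$ from $Q$, so that $D_1$ is relative entropy.

**Corollary 3 (Residuals through a fixed reference).**

*(a) For every $\eta>0$, one symmetric $U$ with $\mathrm{TV}(U)\le\eta$ leaves every privacy definition on which $D_1$ is bounded. In particular, every pair $C\preceq_{\mathrm B}B$ with $D_1(B)<\infty$ has an $R^\star$ satisfying (1).*

*(b) Let $B$ be the $(\varepsilon,\delta)$-DP cap with $0<\delta<1$, and let $C$ be $(\varepsilon,\delta')$-DP for some $\delta'<\delta$. Then (1) holds for some $R^\star$ if and only if $\mu_U$ is a scaled translate of $\mu_C$.*

Part (a) covers the spend $G_1$ under the cap $G_{\sqrt2}$, which has no universal residual (Anonymous, 2026, Example 1). The reference $U$ enters only the comparison and is never released. Appendix A.4 proves both results.

## 6 FINITE SPENDS

Finitely many constraints can be encoded without an infinite tail. Call an experiment *finite* if it has finitely many outputs and no revealing mass.

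**Proposition 4.** *A set is the remainder of a finite spend and a finite cap if and only if its members are all $\varepsilon$-DP for one $\varepsilon<\infty$ and it has the form*

$$\{R:\nu_i(u_R)\le\beta_i,\ i=1,\dots,k\},$$

*with finitely supported measures $\nu_i\ge0$ and constants $\beta_i\ge0$.*

A finite spend can also serve all definitions approximately. Fix $\varepsilon>0$. Let $N_\varepsilon(\eta)$ be the least number of outputs of a spend $U$ such that every privacy definition $\mathcal F$ consisting of $\varepsilon$-DP requests has a cap $B$ with

$$\mathcal F\subseteq\mathcal R_U(B)\subseteq\{R:h_R\le h_S+\eta\text{ for some }S\in\mathcal F\}.\tag{5}$$

**Theorem 5 (Size of a universal spend).** *As $\eta\downarrow0$, $\log N_\varepsilon(\eta)=\Theta(\eta^{-1/2})$, with constants depending only on $\varepsilon$.*

The upper bound stores a net of constraints. For the lower bound, a profile accommodates $k\asymp\eta^{-1/2}$ independent perturbations of size comparable to $\eta$. A spend with $N$ outputs responds to them with only $O(kN)$ sign patterns, whereas universality requires exponentially many. Appendix A.5 contains both proofs.

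## 7 RÉNYI AND CONCENTRATED PRIVACY

Taylor's formula gives the standard representation (see Sason & Verdú, 2016)

$$\frac{e^{(\alpha-1)D_\alpha(R)}-1}{\alpha(\alpha-1)}=\int_{\mathbb R}u_R(y)e^{(\alpha-1)y}\,dy,\qquad0<\alpha<\infty,\tag{6}$$

where the left side means $D_1(R)$ at $\alpha=1$. By linearity and Fatou's lemma, each Rényi bound (Mironov, 2017) is a privacy definition. So is the set $\mathcal Z_\rho$ of $\rho$-zCDP requests, which satisfy $D_\alpha\le\alpha\rho$ in both directions for all $\alpha>1$.

A request is *$\delta$-approximately $\rho$-zCDP* when each of its laws has a component of weight $1-\delta$ and these components form a pair in $\mathcal Z_\rho$ (Bun & Steinke, 2016). Equivalently, $h_R\le\delta+(1-\delta)h_S$ for some $S\in\mathcal Z_\rho$.

**Theorem 6.** *Let $0<\rho<\infty$ and $0<\delta<1$. The set $\{R:D_\alpha(R)\le\rho\}$ is a remainder if and only if $\alpha\ge1$. The set $\mathcal Z_\rho$ is a remainder, but $\delta$-approximate $\rho$-zCDP is not.*

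Order $\alpha=1/2$ shows that no nontrivial Hellinger ball is a remainder. Appendix A.6 gives the proof. For one order above one, an elementary spend suffices.

**Example 1.** Let $\alpha>1$, and let $C$ compare exponential laws of rates $\alpha-1$ and $\alpha$. Its windows are proportional to $e^{(\alpha-1)y}\mathbf 1_{\{y\le T\}}\,dy$, with $T$ ranging over $\mathbb R$. If $D_\alpha(R)>\rho$, some truncation of the integral in (6) already exceeds the value permitted by $\rho$. By (3), $C$ leaves $\{R:D_\alpha(R)\le\rho\}$ for every $\rho$.

## 8 CONCLUSION

Every strict privacy definition is a remaining budget, and one spend can leave all definitions of bounded relative entropy. A proper tolerant remainder determines its spend up to a one-value factor. Whether the set contains a total-variation ball thus decides both which rules can occur and whether a fixed reference can replace the spend.

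These results concern one independently composed request, and the rigidity concerns exact equality of sets. We have not quantified how stably the spend can be recovered from approximate admission decisions.

## REFERENCES

Anonymous. When does a remaining privacy budget preserve every admission decision? Under review at ICLR 2027, 2026.

B. Balle, G. Barthe, M. Gaboardi, J. Hsu, and T. Sato. Hypothesis testing interpretations and Rényi differential privacy. In *AISTATS*, 2020.

G. D. Birkhoff. Démonstration d'un théorème élémentaire sur les fonctions entières. *C. R. Acad. Sci. Paris*, 189:473–475, 1929.

D. Blackwell. Equivalent comparisons of experiments. *Ann. Math. Statist.*, 24(2):265–272, 1953.

E. M. Bronshtein. ε-entropy of convex sets and functions. *Siberian Math. J.*, 17:393–398, 1976.

M. Bun and T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. In *TCC*, 2016.

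Y.-W. Chen, A. Pandey, and J. Awan. Optimal conversion from zero-concentrated to Gaussian differential privacy. arXiv:2611.01218, 2026.

J. Dong, A. Roth, and W. J. Su. Gaussian differential privacy. *J. R. Stat. Soc. B*, 84(1):3–37, 2022.

R. Duan, Y. Feng, and M. Ying. An equivalence of entanglement-assisted transformation and multiple-copy entanglement transformation. arXiv:quant-ph/0404046, 2004.

D. Kifer and B.-R. Lin. Towards an axiomatization of statistical privacy and utility. In *PODS*, 2010.

I. Mironov. Rényi differential privacy. In *CSF*, 2017.

X. Mu, L. Pomatto, P. Strack, and O. Tamuz. From Blackwell dominance in large samples to Rényi divergences and back again. *Econometrica*, 89(1):475–506, 2021.

M. Regehr, B. Hu, E. Leeman, P. Manurangsi, P. Tholoniat, and M. Lécuyer. Privacy filters are captured by residues. arXiv:2602.15815, 2026.

A. Riess, J. F. Gomez, F. du Pin Calmon, J. A. Schnabel, and G. Kaissis. Optimal conversion from Rényi differential privacy to $f$-differential privacy. arXiv:2602.04562, 2026.

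R. Rogers, A. Roth, J. Ullman, and S. Vadhan. Privacy odometers and filters: Pay-as-you-go composition. In *NeurIPS*, 2016.

W. Rudin. *Functional Analysis*. McGraw-Hill, second edition, 1991.

H. N. Salas. Supercyclicity and weighted shifts. *Studia Math.*, 135:55–74, 1999.

I. Sason and S. Verdú. $f$-divergence inequalities. *IEEE Trans. Inf. Theory*, 62(11):5973–6006, 2016.

L. Tran, A. Koskela, O. Räisä, and A. Honkela. $f$-differential privacy filters: Validity and approximate solutions. arXiv:2602.06756, 2026.

Y. Zhu, J. Dong, and Y.-X. Wang. Optimal accounting of differential privacy via characteristic function. In *AISTATS*, 2022.

## A COMPLETE PROOFS

Throughout, $\mathcal F$ is a privacy definition. Like $v_R$, the function $u_R$ is nondecreasing on $(-\infty,0]$ and nonincreasing on $[0,\infty)$. It satisfies $0\le u_R\le\mathrm{TV}(R)\,m$.

### A.1 Separation, tails, and perturbations

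**Lemma 7.** *Let $f$ be continuous, and suppose no $S\in\mathcal F$ has $u_S\ge f$. Then $\nu(f)>\sigma_{\mathcal F}(\nu)$ for some finitely supported probability measure $\nu$ with rational atoms and weights. This applies to $f=u_R$ whenever $R\notin\mathcal F$.*

*Proof.* The closed sets $\{S\in\mathcal F:u_S(y)\ge f(y)\}$, $y\in\mathbb Q$, have empty intersection. By compactness, so do those indexed by some finite $Y\subset\mathbb Q$. The compact convex set $\{u_S|_Y:S\in\mathcal F\}$ is then disjoint from $f|_Y+[0,\infty)^Y$. A strictly separating functional is bounded below on this orthant, so its coefficients are nonnegative. Normalize them and approximate by rational weights. □

**Lemma 8.** *If $\mathcal F$ is strict, then for one choice of sign $\sup_{S\in\mathcal F}v_S(\pm t)\to0$ as $t\to\infty$.*

*Proof.* Otherwise, by monotonicity, there are $c>0$ and $S_n^\pm\in\mathcal F$ with $v_{S_n^\pm}(\pm n)\ge c$ for all $n$. Limit points $S^+$ and $S^-$ satisfy $v\ge c$ on $[0,\infty)$ and $(-\infty,0]$, respectively. Their equal mixture has $v\ge c/2$ everywhere. It dominates every request of total variation at most $c/2$, so $\mathcal F$ is tolerant. □

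The next lemma is the perturbation device of Anonymous (2026, Sec. 5.1), stated for profiles.

**Lemma 9.** *A convex function agreeing with a profile outside a compact subset of $(0,\infty)$ is a profile. In particular, if $R$ is spread and $\varphi\in C_c^\infty(\mathbb R)$, then $u_R+\theta\varphi=u_S$ for some experiment $S$ whenever $|\theta|$ is small.*

*Proof.* Convexity and agreement near both ends keep all slopes in $[-1,0]$. The function starts at one and has a nonnegative limit, so it lies between $(1-x)_+$ and one. For the second claim, $\varphi(\log x)$ has compact support and bounded second derivative. □

### A.2 Proof of Theorem 1(a)

**Proposition 10.** *Let $\tau:[0,\infty)\to(0,1]$ be nonincreasing, and suppose $\limsup_{t\to\infty}v_D(t+r)/\tau(t)=\infty$ for every $r>0$. Then some $U\preceq_{\mathrm B}D$ with no revealing mass leaves every $\mathcal F$ satisfying*

$$\sup_{S\in\mathcal F}v_S(t)\le K\tau(t)\qquad(t\ge0)$$

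*for a constant $K\ge1$, which may depend on $\mathcal F$. If $D$ is symmetric, $U$ can be symmetric.*

*Proof.* List the finitely supported rational probability measures as $\nu_1,\nu_2,\dots$, with each appearing infinitely often. Choose $r_n>0$ with $\operatorname{supp}\nu_n\subseteq[-r_n,r_n]$. The hypothesis gives $v_D>0$ on $[0,\infty)$. Choose $c\in(0,1]$ with $u_D(-c)>0$, and put $q=\min\{u_D(-c),1-e^{-c}\}$.

We choose centers $t_n$ recursively. Write

$$M_0=1,\qquad M_n=t_n+r_n,\qquad q_n=q\,v_D(M_n),\qquad p_n=2^{-n}q_n,$$

and require

$$t_n-r_n>M_{n-1},\qquad\tau(t_n-M_{n-1})\le\frac{p_n}n,\qquad e^{t_k-t_n+r_n}\le\frac{p_k}k\quad(k<n).\tag{A.1}$$

The first and third conditions hold for all large $t_n$. The second holds for arbitrarily large $t_n$, by the hypothesis with $r=M_{n-1}+r_n$.

Define $C_n$ through its privacy loss. With probability $q_n$ the loss is $t_n-Y$, where $Y\sim\nu_n$; call this part the $n$th *block*. Otherwise the loss is $-c_n$, where

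$$(1-q_n)e^{c_n}+q_n\mathbb E\,e^{Y-t_n}=1.$$

This is an experiment with no revealing mass, and $0<c_n\le-\log(1-q_n)\le c$. The function $u_{C_n}$ vanishes outside $[-c,M_n]$ and is at most $\mathrm{TV}(C_n)\le q_n$. On that interval, $u_D\ge\min\{u_D(-c),v_D(M_n)\}\ge q_n$. Hence $C_n\preceq_{\mathrm B}D$, and the mixture $U=\sum_n2^{-n}C_n$ is also dominated by $D$.

The $n$th block contributes $p_n\nu_n$ to $\lambda_{U,t_n}$. Earlier blocks and all the atoms $-c_j$ appear at points $y\ge t_n-M_{n-1}$. A later block $j$ appears at points $y\le t_n-t_j+r_j$. For $S\in\mathcal F$, use $u_S(y)\le K\tau(y)$ at the former points and $u_S(y)\le e^y$ at the latter. By (A.1), both bounds are at most $Kp_n/n$. The window has mass one, so

$$\sigma_{\mathcal F}(\lambda_{U,t_n})\le p_n\{\sigma_{\mathcal F}(\nu_n)+K/n\},\qquad\lambda_{U,t_n}(u_R)\ge p_n\nu_n(u_R)\quad\text{for every }R.$$

Given $R\notin\mathcal F$, take $\nu$ from Lemma 7 and a large $n$ with $\nu_n=\nu$. These inequalities verify (3).

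If $D$ is symmetric, mix $U$ equally with its reversal. The added losses are all at most $M_0$. The same estimates then hold with $p_n/2$ and $2K$ in place of $p_n$ and $K$. □

For Theorem 1(a), reverse the hypotheses if necessary so that Lemma 8 holds with the positive sign. Apply Proposition 10 with $D=X_\eta$ for any small $\eta>0$ and $\tau(t)=\max\{e^{-t},\sup_{S\in\mathcal F}v_S(t)\}$. □

### A.3 Proof of Theorem 1(b)

Let $X_\delta\in\mathcal F$ with $\delta>0$, and put $\mathcal K=\{\lambda\ge0:\sigma_{\mathcal F}(\lambda)\le1\}$. Every $\lambda\in\mathcal K$ has $\lambda(m)\le1/\delta$. Identify $\lambda$ with the finite measure $m\lambda$, and use the weak-star topology of $C_0(\mathbb R)^*$.

Each map $\lambda\mapsto\lambda(u_S)$ is lower semicontinuous, so $\mathcal K$ is compact. The map is continuous when $S$ has no revealing mass, because then $v_S\in C_0(\mathbb R)$. In particular, each $N(R_0)$ is compact.

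We use the Krein–Milman theorem and Milman's converse (Rudin, 1991, Ch. 3). In a locally convex Hausdorff space, a nonempty compact convex set has an extreme point. If it is the closed convex hull of a compact set $A$, all its extreme points belong to $A$.

**Lemma 11.** *For every $R\notin\mathcal F$, some extreme normal $\lambda$ has $\lambda(u_R)>1$.*

*Proof.* Put $g(S)=\sup_{\lambda\in\mathcal K}\lambda(u_S)\le1/\delta$. Tolerance makes $\sigma_{\mathcal F}$ positive on nonzero measures, so Lemma 7 gives $\mathcal F=\{g\le1\}$.

With small probability, replace the output of $R=(P,Q)$ by an independent draw from $(P+Q)/2$. The result $R'\preceq_{\mathrm B}R$ has no revealing mass. Since $\mathcal F$ is closed, we can keep $R'\notin\mathcal F$. For small $\theta>0$, the mixture $R_1=(1-\theta)R'+\theta G_1$ satisfies

$$g(R_1)\ge(1-\theta)g(R')>1+\theta/\delta.$$

Mix $R_1$ with $\mathrm I$ to obtain $R_0$ with $u_{R_0}=u_{R_1}/g(R_1)$. This request is spread and has no revealing mass. It has $g(R_0)=1$, and compactness shows that this supremum is attained. Hence $N(R_0)$ is nonempty and has an extreme point $\lambda$. Finally,

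$$1+\theta/\delta<g(R_1)=\lambda(u_{R_1})\le\lambda(u_R)+\theta/\delta.\qquad\square$$

**Lemma 12.** *Suppose $\Gamma\subseteq\mathcal K$ is compact and $\mathcal F=\{R:\kappa(u_R)\le1\text{ for all }\kappa\in\Gamma\}$. Then every extreme normal belongs to $\Gamma$.*

*Proof.* Fix a spread $R_0\in\mathcal F$ with no revealing mass, and let $A=\{\kappa\in\Gamma:\kappa(u_{R_0})=1\}$. This is a compact subset of $N(R_0)$. By Milman's converse, it suffices to show that $N(R_0)$ is the closed convex hull of $A$.

Suppose $\lambda\in N(R_0)$ lies outside that hull. Separation gives a constant $c$ and a function $\varphi$ with $\varphi/m\in C_0(\mathbb R)$ such that

$$\lambda(\varphi)>c>\sup_{\kappa\in A}\kappa(\varphi).$$

If $A$ is empty, take $\varphi=0$ and $c=-1$. Subtracting $c\,u_{R_0}$ from $\varphi$ reduces to $c=0$. Approximating $\varphi/m$ uniformly then allows $\varphi\in C_c^\infty(\mathbb R)$.

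The compact set $\{\kappa\in\Gamma:\kappa(\varphi)\ge0\}$ misses $A$, so $\kappa(u_{R_0})$ is bounded away from one on it. Also, $\kappa(\varphi)$ is bounded on $\Gamma$. For small $\theta>0$, it follows that $\kappa(u_{R_0}+\theta\varphi)\le1$ for all $\kappa\in\Gamma$. By Lemma 9, this perturbation defines a member of $\mathcal F$. Its $\lambda$-integral exceeds one, contradicting $\sigma_{\mathcal F}(\lambda)=1$. □

*Proof of Theorem 1(b).* Since $\mathcal F\ne\mathcal E$, Lemma 11 supplies an extreme normal. If all extreme normals are positive multiples of windows of $C$, the same lemma verifies (3).

Conversely, suppose $C$ leaves $\mathcal F$. Then $\mu_C\ne0$ by (3). The function $t\mapsto\sigma_{\mathcal F}(\lambda_{C,t})$ is continuous, being a difference of two profiles at $e^t$. It is at least $\delta\lambda_{C,t}(m)>0$. Hence

$$\kappa_t=\lambda_{C,t}/\sigma_{\mathcal F}(\lambda_{C,t})$$

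is a continuous curve in $\mathcal K$.

Fix $J=[-a,a]$. As $t\to+\infty$, we have $\lambda_{C,t}(J)\to0$ and $\lambda_{C,t}(m)\to\mu_C(\mathbb R)>0$. As $t\to-\infty$,

$$e^{-t}\lambda_{C,t}(J)\le e^a\int_{[t-a,t+a]}e^{-s}\mu_C(ds)\to0,\qquad e^{-t}\lambda_{C,t}(m)\to\int e^{-s}\mu_C(ds)>0.$$

Thus $\kappa_t\to0$ in both limits, and $\Gamma=\{\kappa_t:t\in\mathbb R\}\cup\{0\}$ is compact. It defines $\mathcal F$ by (3). Normals are nonzero, so Lemma 12 shows that every extreme normal is some $\kappa_t$.

Finally, a nonzero measure $\lambda$ is a multiple of a window of some spend exactly when $\int(1+e^y)\lambda(dy)<\infty$, by the two mass conditions in Section 3.1. Any one extreme normal determines $\mu_C$ up to scaling and translation. □

### A.4 Proofs of Theorem 2 and Corollary 3

*Proof of Theorem 2.* Sufficiency is Proposition 10 with $\tau=v_E$, after reversal if necessary.

For necessity, let $U\preceq_{\mathrm B}D$ be universal for $E$. The Laplace profile

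$$\Lambda_\varepsilon(x)=\max\{1-x,\ 1-\sqrt{xe^{-\varepsilon}},\ 0\}\tag{A.2}$$

is $\varepsilon$-DP and strongly convex on $[e^{-\varepsilon},e^\varepsilon]$. Since $u_E>0$, a mixture of $\mathrm I$ with a small positive weight of $\Lambda_j$ is dominated by $E$. Mixing these over $j=1,2,\dots$ gives a spread $E'\preceq_{\mathrm B}E$. The equal mixture $R_0$ of $E$ and $E'$ is spread, and $w=u_{R_0}$ satisfies $u_E/2\le w\le u_E$.

Fix an integer $k\ge2$, and put $J_\pm=[\pm k-1,\pm k+1]$. Choose smooth bumps $0\le\varphi_\pm\le2w$, supported in $J_\pm$, with $\varphi_\pm(\pm k)=w(\pm k)$. For small $\theta>0$, Lemma 9 shows that both functions $w-2\theta\varphi_\pm$ represent members of

$$\mathcal F=\left\{R\preceq_{\mathrm B}E:\frac{u_R(-k)}{w(-k)}+\frac{u_R(k)}{w(k)}\le2-2\theta\right\}.$$

The request represented by $(1-\theta/2)w$ is not a member. By (3), some window $\lambda=\lambda_{U,t_k}$ satisfies $(1-\theta/2)\lambda(w)>\lambda(w)-2\theta\lambda(\varphi_\pm)$ for both signs. Thus $\lambda(\varphi_\pm)>\lambda(w)/4$, and

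$$\lambda_{U,t_k}(m\mathbf 1_{J_\pm})>\tfrac1{16}\lambda_{U,t_k}(m\,v_E).\tag{A.3}$$

Reversing $U$ and replacing $t$ by $-t$ reflects the measure $m\lambda_{U,t}$ and multiplies it by $e^{-t}$, since $e^{-s}m(s-t)=e^{-t}m(t-s)$. The pair of inequalities (A.3) is therefore invariant under reversing all experiments. We may assume that $t_k\ge0$ for infinitely many $k$, and restrict to these.

By (A.3), $\mu_U\ne0$. Fix $a>0$ with $\mu_U([-a,a])>0$. Unimodality and $u_E\le1$ give

$$\lambda_{U,t_k}(u_E)\ge\mu_U([-a,a])\,u_E(-a)\,v_E(t_k+a).$$

On the other hand, $v_U(y)=\mathbb E_P(1-e^{y-L_U})_+\ge\frac12\mu_U([y+1,\infty))$ for $y\ge0$. Hence

$$\lambda_{U,t_k}(m\mathbf 1_{J_-})\le e^{1-k}\mu_U([t_k+k-1,\infty))\le2e^{1-k}v_D(t_k+k-2).$$

Combining these bounds with (A.3) yields

$$v_D(t_k+k-2)\ge c\,e^k\,v_E(t_k+a),$$

with $c>0$ independent of $k$. Since $v_D\le1$ and $v_E>0$, this forces $t_k\to\infty$. For fixed $r$ and large $k$, the left side is at most $v_D(t_k+a+r)$. This proves (4).

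For Gaussians, $\log v_{G_a}(t)=-t^2/(2a^2)+O(t)$, so (4) holds when $a>b$. When $a\le b$, the ratio is at most one. □

*Proof of Corollary 3.* By (6) and monotonicity, $t\,v_S(t)\le D_1(S)$ for $t\ge0$. For (a), apply Proposition 10 with $D=X_{\min(\eta,1)}$ and $\tau(t)=1/(1+t)$. Every member of $\mathcal R_C(B)$ is dominated by $B$, so its relative entropy is at most $D_1(B)$.

For (b), equation (2) and $\lambda_{C,t}(m)\le m(t)$ give $v_{C\otimes R}\le v_C+\mathrm{TV}(R)$. The remainder therefore contains all requests with $\mathrm{TV}(R)\le\delta-\delta'$. It excludes $\top$, so Theorem 1(b) applies. □

### A.5 Proofs of Proposition 4 and Theorem 5

**Lemma 13.** *Let $\nu_1,\dots,\nu_k$ be finitely supported measures, and let $\varepsilon>0$. There are a finite spend $U$ with at most $1+\sum_i|\operatorname{supp}\nu_i|$ outputs, thresholds $t_i$, and $p>0$ such that $\lambda_{U,t_i}(u_R)\ge p\,\nu_i(u_R)$ for every $R$, with equality when $R$ is $\varepsilon$-DP.*

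*Proof.* Choose $r\ge\varepsilon$ with all supports in $[-r,r]$, and set $t_i=3ri$. Use as blocks the images of $p\nu_i$ under $y\mapsto t_i-y$, with total mass below one. Complete the law by one negative atom, as in Proposition 10. The window at $t_i$ equals $p\nu_i$ on $[-r,r]$, and $u_R$ vanishes outside this interval when $R$ is $\varepsilon$-DP. □

*Proof of Proposition 4.* A finite cap is $\varepsilon$-DP for some $\varepsilon$ and has a piecewise linear profile. By convexity and monotonicity, another profile lies below it exactly when it does so at the knots. Equation (2) gives the stated form.

Conversely, let $\mathcal F$ have that form. Take $U$ from Lemma 13 and put $B_0=\bigvee_{S\in\mathcal F}U\otimes S$. This cap has bounded privacy loss, so $u_{B_0}(\pm T)=0$ for some $T>t_k$. Replace its profile by chords between the nodes $e^{-T},e^{t_1},\dots,e^{t_k},e^T$. The result is a finite cap $B\succeq_{\mathrm B}B_0$, which admits all of $\mathcal F$. At the node $e^{t_i}$, any request admitted by $B$ satisfies $p\,\nu_i(u_R)\le p\,\sigma_{\mathcal F}(\nu_i)\le p\beta_i$. □

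*Proof of Theorem 5.*

**Upper bound.** For a probability measure $\lambda$ on $[-\varepsilon,\varepsilon]$, put $g_\lambda(z)=\int(z-e^y)_+\lambda(dy)$. Every $\varepsilon$-DP request satisfies

$$\lambda(u_R)=\mathbb E_Q\,g_\lambda(dP/dQ)-g_\lambda(1).$$

Uniformly bounded, 1-Lipschitz convex functions on a fixed compact interval have sup-norm covering number $\exp(O(\eta^{-1/2}))$ at radius $\eta$ (Bronshtein, 1976). Apply this on $[e^{-\varepsilon},e^\varepsilon]$ to choose an $\eta/8$-net among the $g_\lambda$. Round the values $e^y$ in each chosen measure to a grid of mesh at most $\eta/8$.

We obtain $\exp(O(\eta^{-1/2}))$ measures with $O(1/\eta)$ atoms each. For every $\lambda$, one of them, say $\nu$, satisfies $|\lambda(u_R)-\nu(u_R)|\le\eta/2$ for all $\varepsilon$-DP requests. Apply Lemma 13 to these measures and the two point masses at $\pm\varepsilon$.

Given $\mathcal F$, take the least cap admitting it, and let $R$ be admitted. The point masses force $u_R(\pm\varepsilon)=0$, so $R$ is $\varepsilon$-DP. The net then gives $\lambda(u_R)\le\sigma_{\mathcal F}(\lambda)+\eta$ for every probability measure on $[-\varepsilon,\varepsilon]$. The same holds on $\mathbb R$, since $u_R$ and all $u_S$, $S\in\mathcal F$, vanish elsewhere. Lemma 7 with $f=u_R-\eta$ proves (5).

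**Lower bound.** Take equally spaced nodes $x_0=e^{-\varepsilon}<\dots<x_{2k+3}=e^\varepsilon$. Let $\bar h$ be the profile (A.2) with chords between these nodes. Its second differences at interior nodes are at least $4\gamma$, where $\gamma=c_\varepsilon k^{-2}$ and $c_\varepsilon>0$. Let $H_j$ be the unit hat function at $x_j$, and put $\psi_i=H_{2i}-H_{2i+1}$ for $1\le i\le k$. By Lemma 9,

$$h_z=\bar h+\gamma\sum_{i=1}^kz_i\psi_i,\qquad z\in[-1,1]^k,$$

is the profile of an $\varepsilon$-DP request $R_z$. Choose the largest $k$ with $\gamma>2\eta$, so that $k\asymp\eta^{-1/2}$.

For $\omega\in\{-1,1\}^k$, let $\mathcal F_\omega$ consist of all post-processings of the $R_z$ with $\langle z,\omega\rangle\le k/2$. This is a privacy definition. If $h_\omega\le h_z+\eta$, evaluation at $x_{2i}$ and $x_{2i+1}$ gives $|z_i-\omega_i|<1/2$ for every $i$, and hence $\langle z,\omega\rangle>k/2$. A cap satisfying (5) for $\mathcal F_\omega$ must therefore reject $R_\omega$.

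Suppose $U$ has $N$ outputs and satisfies (5) for every $\mathcal F_\omega$. Put $a_i(x)=\int\psi_i(xe^{-s})\mu_U(ds)$. By (2), each $\omega$ has a threshold $x$ such that

$$\langle a(x),\omega\rangle>\langle a(x),z\rangle\qquad\text{for all }z\in[-1,1]^k\text{ with }\langle z,\omega\rangle\le k/2.$$

The vector $\operatorname{sign}a(x)$ maximizes $\langle a(x),\cdot\rangle$ on the cube. It follows that $\langle\operatorname{sign}a(x),\omega\rangle>k/2$.

Each $a_i$ is piecewise linear with at most $4N$ knots. Its sign can change only at these knots and at $4N+1$ further points. The sign vector thus takes at most $2k(8N+1)+1\le19kN$ values. By Hoeffding's inequality, each value has inner product above $k/2$ with at most a fraction $e^{-k/8}$ of the vectors $\omega$. Therefore $N\ge e^{k/8}/(19k)$. □

### A.6 Proof of Theorem 6

**Rényi bounds.** For $\alpha\ge1$, the Rényi bound excludes every $X_\delta$ with $\delta>0$, and so does $\mathcal Z_\rho$. Theorem 1(a) applies.

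For $\alpha<1$, equation (6) writes the bound as $\lambda(u_R)\le1$, with $\lambda(dy)=c\,e^{(\alpha-1)y}dy$ and $c>0$. This definition excludes $\top$, and it is tolerant because $\lambda(m)<\infty$. Lemma 12 with $\Gamma=\{\lambda\}$ shows that its only extreme normal is $\lambda$. This measure has infinite mass, so Theorem 1(b) rules out every spend.

**Approximate zCDP.** Let $\mathcal F$ be $\delta$-approximate $\rho$-zCDP, a proper tolerant definition, and suppose $C$ leaves it. Each profile $\delta+(1-\delta)h_S$ dominates that of $X_\delta$. Hence

$$R\in\mathcal F\quad\Longrightarrow\quad R\vee X_\delta\in\mathcal F.\tag{A.4}$$

A normal $\lambda$ at $R_0$ therefore satisfies $\lambda(\max\{u_{R_0},\delta m\})\le\lambda(u_{R_0})$. It is supported on the compact set $\{v_{R_0}\ge\delta\}$. By Theorem 1(b), $\mu_C$ is nonzero and has compact support.

Let $W$ be $e^{-L_C}$ conditioned on finite loss and rescaled to mean one. Let $0<w_-\le w_+<\infty$ be the endpoints of its support. By (3),

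$$R\in\mathcal F\iff\mathbb E\,h_R(xW)\le\delta+b(x)\ \text{ for all }x>0,\qquad b(x)=(1-\delta)\sup_{S\in\mathcal Z_\rho}\mathbb E\,h_S(xW).\tag{A.5}$$

The function $b$ is convex and nonincreasing. It is positive because $G=G_{\sqrt{2\rho}}$ belongs to $\mathcal Z_\rho$. It decays faster than every power, since Markov's inequality gives $h_S(x)\le e^{\alpha(\alpha-1)\rho}x^{1-\alpha}$ for all $\alpha>1$.

We next show that $W$ is constant. Let $\ell$ be the supporting line of $\delta+b$ at $x_0$ whose slope is the right derivative $b'(x_0)$. Convexity gives $\delta\le\ell(0)\le\delta+2b(x_0/2)$, so $\ell(0)\to\delta$ as $x_0\to\infty$. For all large $x_0$, the function $h_T(x)=\max\{1-x,\ell(x),0\}$ is a profile. It satisfies the inequality in (A.5), as three cases show.

1. If $xw_-\le1$, then $xW\le w_+/w_-$. On this fixed range, $h_T\le\delta+(1-\delta)h_G$ once $x_0$ is large.
2. If $xw_->1$ and $\ell(xw_+)\ge0$, then $\mathbb E\,h_T(xW)=\ell(x)\le\delta+b(x)$.
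3. If $xw_->1$ and $\ell(xw_+)<0$, then $h_T(xW)\le(1-w_-/w_+)\ell(0)\le\delta$ once $x_0$ is large.

Thus $T\in\mathcal F$. Applying (A.4) and then (A.5) at $x_0$ gives

$$\mathbb E\max\{\ell(x_0W),\delta\}\le\delta+b(x_0)=\mathbb E\,\ell(x_0W).$$

Hence $\ell(x_0w_+)\ge\delta$, which says $b(x_0)+(w_+-1)x_0b'(x_0)\ge0$. If $w_+>1$, then $x^{1/(w_+-1)}b(x)$ is eventually nondecreasing, contradicting the decay of $b$. Therefore $W=1$ almost surely.

Now (A.5) puts the profile $\delta+b$ in $\mathcal F$. By the definition of $\mathcal F$, the set $\mathcal Z_\rho$ then has a greatest element $S$. It dominates $G$, and $D_2(S)\le2\rho=D_2(G)$, so (6) forces $S=G$.

However, $G$ is not greatest in $\mathcal Z_\rho$. Thresholding its privacy loss at zero gives a randomized response with the same total variation. By (6), this channel has $D_\alpha<\alpha\rho$ for every $\alpha\ge1$, and its divergences are bounded in $\alpha$. By continuity on a compact range of orders, a slightly more truthful channel still belongs to $\mathcal Z_\rho$. Its total variation exceeds that of $G$. This contradiction completes the proof. □
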